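# The Exact Storage Threshold of Large Distributed Caches under Arbitrary Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a cluster of $m$ caches, each of which holds the equivalent of $k$ equal-sized contents and serves one request per time-slot. A batch of at most $m$ i.i.d. requests is matched to the caches, and a central server broadcasts whatever else the users need. How much storage makes the server's rate negligible, that is, $o(m)$?

For $m,k\to\infty$ we answer this exactly, for every popularity distribution and with no restriction on coding in placement or delivery. The rate can be made $o(m)$ if and only if an explicit min-max knapsack problem has value $o(m)$, and then plain replication suffices. With $m$ requests and Zipf parameter $0<\beta<1$, the cluster must hold exactly $1+\zeta\big(\frac1{1-\beta}\big)$ times the size of the catalog, where $\zeta$ is the Riemann zeta function. The knapsack value is also the optimal rate, up to $o(m)$, for uncoded policies, for prefix placements with coded broadcast, and for arbitrary codes over unicast links. For arbitrary codes with broadcast, we show that the rate below the threshold is linear in $m$, but we do not determine its constant.

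## I. Introduction

A cache cluster can reduce the load on its server in two ways. It can code, so that one broadcast helps several users [2]. It can also wait for the requests and then send each one to a cache that holds the right content. Moharir and Karamchandani [1] studied a cluster with this second freedom and asked two questions: what should the caches store, and does coding still help? For Zipf popularity with $\beta>1$ they proposed a replication policy based on the knapsack problem. They showed that it is order-optimal among all codes outside a critical range of storage. For $\beta<1$ they evaluated it by simulation.

Their converse for coded policies merges all caches into one. Such a cut-set bound vanishes as soon as the cluster can hold one copy of the catalog. When popularity is spread over the catalog, however, requests collide at the caches, and replication needs several copies. Codes might plausibly need fewer, since a cache can hold mixtures of many contents and a short broadcast can unlock a different content at each cache.

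We show that, with large caches, codes need exactly as much storage as replication to make the rate negligible, and we compute that storage.

### A. Contributions

Throughout, contents have equal size and a batch has at most $m$ i.i.d. requests.

1. *Converse for all codes.* We bound the rate of every policy from below in terms of a min-max knapsack value $\Phi$ (Theorem 1). The bound holds for all system sizes and popularities, and it detects collisions.

2. *Exact threshold.* For $m,k\to\infty$, replication achieves rate $\Phi+o(m)$ (Theorem 2). Hence some code has rate $o(m)$ exactly when $\Phi=o(m)$ (Theorem 3). For Zipf popularity with $\beta<1$ we obtain the threshold in closed form at full load and at loads up to $2/3$ (Corollary 1).

3. *Exact rates in restricted settings.* For $m,k\to\infty$, the optimal rate is $\Phi+o(m)$ at every storage level in three settings (Theorem 4). They include the uncoded broadcast setting and the unicast setting with flexible matching from [1].

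## II. Setting

### A. Storage Model

The contents $W_1,\dots,W_n$ are independent uniform strings of $b$ bits. Lengths and entropies are measured in units of $b$ bits. Cache $v\in[m]$ stores an arbitrary function $Z_v$ of the contents, of length at most $k$, where $k$ is a positive integer. For a set $S$ we write $Z_S=(Z_v)_{v\in S}$, and similarly $W_S$.

### B. Request Model

A batch consists of $\tilde m\le m$ independent requests. Each is for Content $i$ with probability $p_i$, where $p_1\ge\dots\ge p_n>0$. Put $\lambda_i=\tilde m p_i$.

**Assumption 1 (Large caches).** We consider a sequence of systems with $m\to\infty$ and $k\to\infty$, at arbitrary relative speeds. The parameters $n$, $\tilde m$ and $(p_i)$ may vary arbitrarily along the sequence.

### C. Service Model

Given the batch, a policy assigns the requests to distinct caches. The server then broadcasts a message $X$, which is any function of the contents and the batch. The assignment and the length of $X$ depend only on the batch. Each user must recover its content without error from $X$, the batch, and its assigned cache. A user may ignore its cache, so nothing is lost by assigning every request. This is Setting A of [1].

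A *replication policy* stores whole contents, finds a maximum matching of requests to caches that hold them, and sends each unmatched request its content.

### D. Goal

The rate of a policy is the expected length of $X$. Let $R^*$ be its infimum over all $b$ and all policies. We want to know when $R^*=o(m)$.

## III. Preliminaries

Let $F(y)$ be the value of the fractional knapsack problem with unit weights and capacity $y$:
$$F(y)=\max\Big\{\sum_i\lambda_ix_i:\ \sum_i x_i\le y,\ 0\le x_i\le1\Big\}.$$
This function is concave and nondecreasing, with $F(0)=0$ and $F\le\tilde m$. For $0\le q<1$ define
$$\psi(q)=q+(1-q)\ln(1-q)=\max_{\ell\ge0}\big[1-e^{-\ell}-(1-q)\ell\big].$$

A *profile* is a real sequence $N_1\ge N_2\ge\dots\ge0$ with $\sum_jN_j\le mk$. One should think of $N_j$ as the number of contents that have at least $j$ copies. With $0^0=1$, put
$$L_N(q)=\tilde m-(1-q)\sum_{j\ge1}q^{j-1}F(N_j)-m\psi(q),$$
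$$\Phi=\min_{N}\ \sup_{0\le q<1}L_N(q). \tag{1}$$
This is a convex program, its minimum is attained by compactness, and $0\le\Phi\le\tilde m$. If Content $i$ has $r_i$ copies and $r_1\ge r_2\ge\cdots$, then $L_N(q)=\sum_i\lambda_iq^{r_i}-m\psi(q)$.

For integers $J\ge3$ we will use the estimate
$$\min\{q^J,\,1-\psi(q)\}\le \frac{2\ln^2J}{J}. \tag{2}$$
To see it, put $x=(\ln J)/J$. If $q\le1-x$, then $q^J\le1/J$. Otherwise $1-\psi(q)\le x(1+\ln(1/x))\le 2x\ln J$.

We also need the matching number of a fully random graph.

**Fact 1** (Bordenave, Lelarge and Salez [6, Theorem 3]). *Let $m\to\infty$ and $\tilde m/m\to\rho>0$. Each of $\tilde m$ requests independently draws a degree $r$, and then $r$ independent uniform caches as its neighbors. Suppose the degrees are uniformly bounded and their law converges to one with generating function $\varphi$, where $\varphi'(1)>0$. Then the expected number of requests left out of a maximum matching, divided by $m$, tends to*
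$$\max\big\{\rho\varphi(q)-\psi(q):\ 0\le q\le1-e^{-\rho\varphi'(1)}\big\}.$$

This is their formula for Poisson cache degrees, after the substitution $q=1-e^{-\rho\varphi'(1)t}$.

## IV. Main Results and Discussion

The theorems are proved in Section V, and the supporting lemmas in the Appendix.

### A. Converse with Coding

**Theorem 1.** *For every system of Section II and every integer $J\ge3$,*
$$R^*\ \ge\ \frac1{J^2}\left[\Phi-\frac{6\ln^2J}{J}\,m-\frac{J^3}{2k}\,m-\sqrt m\right].$$

The value $\Phi$ is computed with the same storage $k$ that the code uses. This is what makes the threshold exact. An argument that lost a constant factor in storage would locate the threshold only up to that factor.

### B. A Replication Policy

Fix $J\ge3$ and a profile $N$ that attains (1).

1. Give Content $i$ the replication number $r_i=\#\{j\le J: i\le\lceil N_j\rceil\}$.
2. Create $h_i=\lceil J\lambda_i\rceil$ *groups* for Content $i$. Each group consists of $r_i$ copies, placed on independent uniformly random caches.
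3. A cache that receives more than $k$ copies keeps a uniformly random $k$ of them.

Requests are served by maximum matching. At most $Jm$ contents receive more than one group.

**Theorem 2.** *Under Assumption 1, this policy has expected rate at most $\Phi+3m(\ln^2J)/J+o(m)$. Consequently there are replication policies with rate at most $\Phi+o(m)$.*

### C. The Storage Threshold

**Theorem 3.** *Under Assumption 1, the following are equivalent.*

1. *$R^*=o(m)$.*
2. *$\Phi=o(m)$.*
3. *There are replication policies with rate $o(m)$.*

*Moreover, if $\liminf\Phi/m>0$, then $\liminf R^*/m>0$.*

We now evaluate this criterion for Zipf popularity. Let $0\le\beta<1$, $\alpha=1/(1-\beta)$ and $0<\rho\le1$. Define $t^*(\beta,\rho)$, possibly infinite, as the minimum of $\sum_jP_j^\alpha$ over sequences $1\ge P_1\ge P_2\ge\dots\ge0$ that satisfy
$$\sum_{j\ge1}(1-\rho+\rho P_j)\,q^{j-1}\ \ge\ 1+\sum_{j\ge1}\frac{q^j}{j}\qquad(0\le q<1). \tag{3}$$

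**Corollary 1.** *Let Assumption 1 hold with $p_i\propto i^{-\beta}$, $0\le\beta<1$. Suppose that $\tilde m/m\to\rho\in(0,1]$ and $mk/n\to t\in(0,\infty)$. If $t\ge t^*(\beta,\rho)$, replication achieves rate $o(m)$. If $t<t^*(\beta,\rho)$, every policy, coded or not, has rate $\Omega(m)$. Furthermore:*

*(a) At full load, $t^*(0,1)=\infty$, and*
$$t^*(\beta,1)=1+\zeta\Big(\frac1{1-\beta}\Big)\qquad(0<\beta<1).$$

*(b) For $\rho\le1/2$, $t^*=2$. For $1/2\le\rho\le2/3$, $t^*=2+\big(1-\frac1{2\rho}\big)^{\alpha}$.*

*(c) For uniform popularity and an integer $r\ge2$, $t^*(0,\rho)\le r$ if and only if $\rho\le\inf_{0<q<1}\psi(q)/q^r$.*

**Table I.** Total storage needed at full load, in multiples of the catalog.

| $\beta$ | 0 | 0.2 | 0.5 | 0.6 | 0.8 |
|---|---|---|---|---|---|
| $t^*(\beta,1)$ | $\infty$ | 5.595 | 2.645 | 2.341 | 2.037 |

**Remark 1.** The cut-set bound gives only $t^*\ge1$. The true threshold is at least 2 at every positive load. The numbers in (c) are the load thresholds of $r$-ary cuckoo hashing [7], [8], about $0.5$, $0.918$ and $0.977$ for $r=2,3,4$. They are therefore information-theoretic limits of coded caching with flexible matching.

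**Remark 2.** At full load, the optimal limiting profile gives Content $i$
$$1+\big\lfloor (n/i)^{1-\beta}\big\rfloor$$
copies. Replication in proportion to popularity would use the exponent $\beta$. The optimal exponent is $1-\beta$, so a flatter popularity calls for a steeper allocation.

**Remark 3.** Our results concern rates on the scale $m$. For Zipf parameter $\beta>1$, a set of $o(m)$ contents attracts almost all requests and the rate is always $o(m)$. We do not refine the sublinear rates that [1] studies in that case.

### D. Alternative Distributed Caching Settings

In the following settings we can determine the whole storage-rate curve.

**Theorem 4.** *Under Assumption 1, the optimal rate is $\Phi+o(m)$ in each of the following classes.*

*(a) No coding: caches store arbitrary subsets of the bits, and the server broadcasts uncoded bits.*

*(b) Prefix placement: each cache stores an initial segment, possibly empty or complete, of each content. The broadcast is an arbitrary code.*

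*(c) Unicast (Setting C of [1]): the placement is an arbitrary code, and each user receives only its own message. The rate is the expected total length of the messages.*

For the unicast setting, [1, Theorem 4] finds the optimal uncoded policy when $k=1$. Part (c) solves the case of large $k$, with coding allowed.

Flexible matching is essential for a finite threshold. With fixed matching (Setting B of [1]) and $\beta<1$, the optimal coded rate has order $m$ whenever $mk/n$ stays bounded [9].

## V. Proofs

We use four lemmas. The first limits what any assignment can gain from a Poisson batch.

**Lemma 1.** *Let Content $i$ be requested $\mathrm{Poisson}(\mu_i)$ times, independently over $i$. Assigning such a request to cache $v$ earns a fixed weight $w_{iv}\in[0,1]$. Let $\omega$ be the largest total weight of a matching of requests to caches. Let $w_{i(j)}$ be the $j$-th largest of $(w_{iv})_v$, taken as zero for $j>m$. Then for every $q\in[0,1)$,*
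$$\mathbb E\,\omega\le\sum_i\mu_i(1-q)\sum_{j\ge1}q^{j-1}w_{i(j)}+m\psi(q).$$

The second is a standard sequential bound; see [10], [11].

**Lemma 2.** *Fix a batch, and suppose that the users at caches $v_1,\dots,v_s$ request Contents $i_1,\dots,i_s$. Then*
$$H(X)\ge\sum_{l=1}^sH\big(W_{i_l}\mid Z_{v_1},\dots,Z_{v_l},W_{i_1},\dots,W_{i_{l-1}}\big).$$

Fix an integer $J\ge3$. Call Content $i$ *light* if $i>mk/J^2$ and *heavy* otherwise. Let $\mathcal L$ be the set of light contents. The third lemma views the light requests as a sample from a random sub-catalog.

**Lemma 3.** *Let $0<\theta\le1$, and let $T$ contain each light content independently with probability $\theta$. Given $T$, let $D'$ be a batch with independent $\mathrm{Poisson}(\lambda_i/\theta)$ numbers of requests for the contents $i\in T$. The pair $(T,D')$ can be coupled with the true batch so that the set $\mathcal U$ of contents requested in both batches satisfies*
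$$\mathbb E|\mathcal U|\ge\sum_{i\in\mathcal L}\lambda_i-\frac{J^2m}{2\theta k}-\sqrt m .$$

The fourth says that $\Phi$ is stable when a few contents are given away for free and the storage is slightly enlarged.

**Lemma 4.** *Let $\gamma_i\ge0$ and $x_{i1}\ge x_{i2}\ge\dots\ge0$ satisfy*
$$\gamma_i+x_{i1}\le1,\qquad \sum_i\gamma_i\le\frac{2mk}{J^2},\qquad\sum_{i,j}x_{ij}\le\Big(1+\frac2J\Big)mk.$$
*Suppose that $\Delta\ge0$ and that, for every $q\in[0,1)$,*
$$\sum_i\lambda_i\Big[1-\gamma_i-(1-q)\sum_{j\ge1}q^{j-1}x_{ij}\Big]-m\psi(q)\le\Delta. \tag{4}$$
*Then $\Phi\le\Delta+6m(\ln^2J)/J$.*

### A. Proof of Theorem 1

We reveal a small random set of caches and measure how much one further cache says about each content. These increments act as the weights in Lemma 1, and on average they almost obey the storage budget.

Fix a policy of rate $R$. Put $\theta=1/J$ and $\delta=1/J^2$, and take $T$, $D'$ and $\mathcal U$ from Lemma 3. For $i\in\mathcal U$, let $\pi(i)$ be the cache assigned to the first request for Content $i$ in the true batch. The map $\pi$ is injective.

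For every light $i$, whether or not it lies in $T$, define
$$g_i(S)=I\big(W_i;Z_S\mid W_{T\setminus\{i\}}\big),\qquad S\subseteq[m].$$
The information is computed over the contents, with $T$ held fixed. The function $g_i$ is nondecreasing, takes values in $[0,1]$, and vanishes on the empty set. It depends on $T$ only through $T\setminus\{i\}$, so it is independent of the event $\{i\in T\}$.

*Step 1: a random order.* Give the caches i.i.d. uniform labels $\xi_v\in[0,1]$, independent of everything else, and put $S_u=\{v:\xi_v<u\}$. Apply Lemma 2 to the contents of $\mathcal U$ in increasing order of $\xi_{\pi(i)}$. The contents that precede $i$ lie in $T\setminus\{i\}$, and their caches lie in $S_{\xi_{\pi(i)}}$. Further conditioning reduces entropy, so
$$H(X)\ge\sum_{i\in\mathcal U}\Big[1-g_i\big(S_{\xi_{\pi(i)}}\cup\{\pi(i)\}\big)\Big].$$
All terms are nonnegative, and we keep only those with $\xi_{\pi(i)}\le\delta$. For fixed $u$, the set $S_u\cup\{v\}$ does not depend on $\xi_v$. Let $S=S_u$, where $u$ is an independent uniform point of $[0,\delta]$. Averaging over the labels gives
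$$\frac R\delta\ \ge\ \mathbb E\sum_{i\in\mathcal U}\big[1-g_i(S)-w_{i,\pi(i)}\big],\qquad w_{iv}=g_i(S\cup\{v\})-g_i(S). \tag{5}$$

*Step 2: removing the assignment.* For light $i$, put $\gamma_i=\mathbb E\,g_i(S)$ and $x_{ij}=\mathbb E\,w_{i(j)}$. For heavy $i$, put $\gamma_i=1$ and $x_{ij}=0$. In both cases $\gamma_i+x_{i1}\le1$.

Condition on $(T,S)$. The numbers $g_i(S)$ and $w_{iv}$ are then fixed, and $D'$ is a Poisson batch with means $\mathbf 1\{i\in T\}\lambda_i/\theta$. Every content of $\mathcal U$ is requested in $D'$. Using the independence of $g_i$ and $\{i\in T\}$, we get
$$\mathbb E\sum_{i\in\mathcal U}g_i(S)\le\mathbb E\sum_{i\in T}\frac{\lambda_i}\theta g_i(S)=\sum_{i\in\mathcal L}\lambda_i\gamma_i .$$
Also, $\pi$ defines a matching of some requests of $D'$ to caches. Apply Lemma 1 conditionally on $(T,S)$ and average in the same way:
$$\mathbb E\sum_{i\in\mathcal U}w_{i,\pi(i)}\le\sum_{i\in\mathcal L}\lambda_i(1-q)\sum_jq^{j-1}x_{ij}+m\psi(q).$$
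Substituting these bounds and Lemma 3 into (5) shows that (4) holds for every $q$, with
$$\Delta=J^2R+\frac{J^3m}{2k}+\sqrt m .$$

*Step 3: the storage budget.* Fix $T$ and a set $A$ of caches. Since the contents are independent,
$$\sum_{i\in\mathcal L\setminus T}g_i(A)=\sum_{i\in\mathcal L\setminus T}I(W_i;Z_A\mid W_T)\le H(Z_A)\le k|A|.$$
Each light $i$ lies outside $T$ with probability $1-\theta$, independently of $g_i$. Hence, for each fixed $u$,
$$\Gamma(u):=\mathbb E\sum_{i\in\mathcal L}g_i(S_u)\le\frac{umk}{1-\theta}.$$
It follows that $\sum_{i\in\mathcal L}\gamma_i=\delta^{-1}\int_0^\delta\Gamma(u)\,du\le\delta mk$. There are at most $\delta mk$ heavy contents, so $\sum_i\gamma_i\le2mk/J^2$.

The set $S_u$ contains each cache independently with probability $u$. Differentiating in $u$ and using the monotonicity of $g_i$,
$$\Gamma'(u)=\sum_{i\in\mathcal L}\sum_v\mathbb E\big[g_i(S_u\cup\{v\})-g_i(S_u\setminus\{v\})\big]\ge\sum_{i\in\mathcal L}\sum_v\mathbb E\big[g_i(S_u\cup\{v\})-g_i(S_u)\big].$$
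Averaging over $u\in[0,\delta]$ gives
$$\sum_{i,j}x_{ij}=\mathbb E\sum_{i\in\mathcal L}\sum_vw_{iv}\le\frac{\Gamma(\delta)}\delta\le\frac{mk}{1-\theta}\le\Big(1+\frac2J\Big)mk .$$
Lemma 4 now applies, and rearranging its conclusion proves the theorem. ∎

### B. Proof of Theorem 2

Let each request choose one group of its content uniformly at random, and allow it to use only the copies in that group. This restriction cannot enlarge the maximum matching. We compare the resulting graph with that of Fact 1.

*Discarded copies.* The total number of copies placed is
$$\sum_ih_ir_i\le\sum_ir_i+J^2\tilde m\le mk+J+J^2m\le m(k+2J^2).$$
So the number $K_v$ received by cache $v$ is binomial with mean at most $k+2J^2$. Fix a maximum matching before any copy is discarded. The copy that it uses at $v$ is discarded with probability at most $(K_v-k)^+/k$. The expected loss is therefore at most
$$\frac mk\Big(2J^2+\sqrt{k+2J^2}\Big)=o(m).$$

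*Shared groups.* Now consider the graph before discarding. The expected number of pairs of requests that choose the same group is at most $\frac12\sum_i\lambda_i^2/h_i\le m/(2J)$. Whenever a request chooses a group already chosen by an earlier request, replace its neighbors by $r_i$ fresh uniform caches. This changes the expected matching number by at most $m/(2J)$. The new graph is that of Fact 1, with degree generating function $\varphi_m(q)=\sum_ip_iq^{r_i}$.

*The value of the random graph.* By the definition of $r_i$,
$$\tilde m\varphi_m(q)=\tilde m-(1-q)\sum_{j\le J}q^{j-1}F(\lceil N_j\rceil).$$
Thus $\tilde m\varphi_m(q)-m\psi(q)\le L_N(q)+mq^J\le\Phi+mq^J$. The left side is also at most $m(1-\psi(q))$. By (2), it is at most $\Phi+2m(\ln^2J)/J$.

Every subsequence of systems has a further subsequence along which $\tilde m/m$, $\Phi/m$ and the degree law converge. Along it, Fact 1 bounds the expected number of unmatched requests in the new graph by $\Phi+2m(\ln^2J)/J+o(m)$. If the limiting load or the limiting mean degree is zero, the same bound follows directly by taking $q=0$. Adding the two losses above proves the first claim.

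For the second claim, let $J$ grow slowly, and fix a realization of the placement that is at least as good as the average. ∎

### C. Proof of Theorem 3

Theorem 2 shows that statement 2 implies statement 3, which clearly implies statement 1. Suppose that $\Phi\ge\phi m$ along a subsequence, for some $\phi>0$. Choose $J$ with $6(\ln^2J)/J\le\phi/2$. Along that subsequence, Theorem 1 gives $R^*/m\ge\phi/(2J^2)-o(1)$. This proves the remaining claims. ∎

### D. Proof of Corollary 1

For Zipf popularity, $F(yn)/\tilde m\to\min\{1,y\}^{1-\beta}$ uniformly in $y\ge0$. Given a profile, put $P_j=\min\{1,N_j/n\}^{1-\beta}$, so that $\sum_jP_j^\alpha\le mk/n$. Since $1-\psi(q)=(1-q)(1+\sum_{j\ge1}q^j/j)$, we have
$$\frac{L_N(q)}m=(1-q)\Big[1+\sum_{j\ge1}\frac{q^j}j-\sum_{j\ge1}(1-\rho+\rho P_j)q^{j-1}\Big]+o(1), \tag{6}$$
uniformly in $N$ and $q$.

Suppose that $\Phi=o(m)$ along a subsequence. Pass to a further subsequence on which each $P_j$ of the optimal profile converges. By (6) and dominated convergence, the limit satisfies (3). By Fatou's lemma, it has $\sum_jP_j^\alpha\le t$. Hence $t\ge t^*$. The same compactness argument shows that the minimum defining $t^*$ is attained.

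Conversely, suppose that $t\ge t^*$ and let $P$ attain that minimum. Then $N_j=mkP_j^\alpha/t$ is a profile, and (6) gives $\Phi=o(m)$. Theorem 3 now yields the threshold statement.

*(a)* Let $\rho=1$. Setting $q=0$ in (3) gives $P_1=1$, and the constraint becomes
$$\sum_{j\ge1}P_{j+1}q^j\ge\sum_{j\ge1}\frac{q^j}j. \tag{7}$$
Letting $q\to1$ shows that $\sum_jP_j=\infty$, which settles $\beta=0$.

For $\beta>0$ we have $\alpha>1$. Put $q=e^{-s}$ and integrate (7) against $s^{\alpha-2}\,ds$ over $(0,\infty)$. The integral of $e^{-js}s^{\alpha-2}$ is a fixed positive constant times $j^{1-\alpha}$. Together with Hölder's inequality, this gives
$$\zeta(\alpha)\le\sum_{j\ge1}P_{j+1}\,j^{1-\alpha}\le\Big(\sum_{j\ge1}P_{j+1}^\alpha\Big)^{1/\alpha}\zeta(\alpha)^{1-1/\alpha}.$$
So $\sum_jP_j^\alpha\ge1+\zeta(\alpha)$. The sequence $P_{j+1}=1/j$ satisfies (7), and it is the only one that gives equality.

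*(b)* Write $c_j=1-\rho+\rho P_j\le1$. The right side of (3) is $1+q+q^2/2+q^3/3+\cdots$. Letting $q\to0$ forces, in turn, $c_1=1$, $c_2=1$ and $c_3\ge1/2$. Thus $P_1=P_2=1$ and $P_3\ge(1-\frac1{2\rho})^+$. If $\rho\le2/3$, these smallest values, with $P_j=0$ for $j\ge4$, satisfy (3) coefficient by coefficient.

*(c)* Here $\alpha=1$. Among sequences with $\sum_jP_j\le r$, the choice $P_1=\dots=P_r=1$ maximizes the left side of (3) for every $q$. For this choice, (3) is equivalent to $\rho q^r\le\psi(q)$. ∎

### E. Proof of Theorem 4

Replication policies belong to all three classes, so Theorem 2 gives the upper bound.

For the lower bound, fix a policy of rate $R$ in one of the classes and put $w_{iv}=I(W_i;Z_v)$. Independence of the contents gives $\sum_iw_{iv}\le k$. Apply Lemma 3 with $\theta=1$, and define $\pi$ as in Section V-A. Let $\omega$ be the largest $w$-weight of a matching of $\mathcal U$ to the caches. We claim that the server sends at least $|\mathcal U|-\omega$.

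In class (a), every bit of $W_i$ that is missing from cache $\pi(i)$ must be broadcast. In class (c), the message to the user at $\pi(i)$ has entropy at least $H(W_i\mid Z_{\pi(i)})$. In both cases the server sends at least $\sum_{i\in\mathcal U}(1-w_{i,\pi(i)})\ge|\mathcal U|-\omega$.

In class (b) we use duality for weighted bipartite matching (Egerváry's theorem [12]). There are $y_i,c_v\ge0$ with $y_i+c_v\ge w_{iv}$ for all $i\in\mathcal U$ and all $v$, and with $\sum_{i\in\mathcal U}y_i+\sum_vc_v=\omega$. Order $\mathcal U$ by increasing $c_{\pi(i)}$. Each cache up to and including $\pi(i)$ holds a prefix of $W_i$ of length at most $y_i+c_{\pi(i)}$. The union of these prefixes obeys the same bound. Lemma 2 therefore gives
$$H(X)\ge\sum_{i\in\mathcal U}(1-y_i-c_{\pi(i)})\ge|\mathcal U|-\omega,$$
which proves the claim.

Put $\gamma_i=0$ and $x_{ij}=w_{i(j)}$ for light $i$. Put $\gamma_i=1$ and $x_{ij}=0$ for heavy $i$. By the claim and Lemmas 1 and 3, inequality (4) holds with $\Delta=R+J^2m/(2k)+\sqrt m$. Lemma 4 gives $R\ge\Phi-6m(\ln^2J)/J-o(m)$, and $J$ is arbitrary. ∎

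## VI. Related Work

The model, the knapsack viewpoint and the questions are from [1]. That work was continued for partial matching in [3] and for resource pooling in [4], and both papers bound the rate of replication for $\beta<1$. The lower bounds that we know for these models are cut-set bounds or restrict the placement. We know of no earlier determination of the storage threshold against all codes. Coded caching with fixed matching originates in [2], and its order-optimal rate under Zipf demand is found in [9].

Leconte, Lelarge and Massoulié [5] analyze random placements with prescribed replication in a cluster with limited service capacity. The expression $\rho\varphi(q)-\psi(q)$ is known as the limiting value for random graphs [6], and it underlies the cuckoo hashing thresholds [7], [8]. In process flexibility, Li, Niu, Wei and Xu [13] show that random regular designs attain asymptotically sharp degree thresholds. None of these works allows coded storage or a coded broadcast. The tail $1/j$ in Corollary 1(a) is the heavy-tailed degree distribution of the erasure codes in [14].

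Several tools are borrowed. Lemma 2 is the inequality behind the converses in [10] and [11]. Integrating the information that one more symbol adds to a random subset, as in Step 3 of Section V-A, is the device behind the area theorem [15]. The proof of Lemma 1 combines Harris's inequality [16] with an interpolation in the spirit of adaptive interpolation [17] and the Hamilton–Jacobi method [18].

## VII. Conclusions

In a cluster of many large caches with flexible matching and at most $m$ i.i.d. requests, coding does not reduce the storage needed for a rate of $o(m)$. That storage is determined by the convex program (1). At full load with Zipf parameter $0<\beta<1$, it equals $1+\zeta(1/(1-\beta))$ copies of the catalog.

Two questions remain. Below the threshold, when $\Phi/m\to\phi>0$, Theorems 1 and 2 place $R^*/m$ asymptotically between a constant multiple of $\phi^3/\ln^4(2/\phi)$ and $\phi$. Theorem 4 suggests that the upper bound is the truth, but we have not proved this for unrestricted codes with broadcast. The exact optimum for bounded $k$ is also not determined here.

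## Appendix

**Proof of Lemma 1.** First suppose that all weights are 0 or 1, and let $A_i=\{v:w_{iv}=1\}$. Write $\nu$ for the size of a maximum matching in which requests for Content $i$ may use only $A_i$. We show that
$$\mathbb E\,\nu\le\sum_i\mu_i\big(1-q^{|A_i|}\big)+m\psi(q). \tag{8}$$

For $s\in[0,1]$ and $\ell\in[0,\infty)^m$, let Content $i$ have $\mathrm{Poisson}(s\mu_i)$ requests. In addition, let each cache $v$ have $\mathrm{Poisson}(\ell_v)$ *private* requests, which can use only $v$. All counts are independent. Let $f(s,\ell)$ be the expected matching number. Its derivative with respect to any one Poisson mean is the expected gain from one extra request of that kind.

Call $v$ *saturated* if an extra private request at $v$ does not increase the matching number. Then $\partial f/\partial\ell_v=1-\mathbb P(v\text{ is saturated})$. The matching number is a submodular function of the set of requests, since it is the rank function of a transversal matroid [12]. So a saturated cache stays saturated when requests are added.

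An extra request for Content $i$ gains nothing if all caches of $A_i$ are saturated. Increasing events of independent variables are positively correlated, by Harris's inequality. Hence
$$\frac{\partial f}{\partial s}\le\sum_i\mu_i\Big[1-\prod_{v\in A_i}\mathbb P(v\text{ is saturated})\Big]. \tag{9}$$

Define
$$G(s)=\max_{\ell\ge0}\Big[f(s,\ell)-(1-q)\sum_v\ell_v\Big].$$
The maximum is attained because $0\le f\le m$. At a maximizer $\ell^*$ we have $\partial f/\partial\ell_v\le1-q$ for every $v$, including those with $\ell^*_v=0$. So every cache is saturated with probability at least $q$.

The function $G$ is Lipschitz, because $0\le\partial f/\partial s\le\sum_i\mu_i$. At an interior point $s$ where $G$ is differentiable, the function $f(\cdot,\ell^*)-(1-q)\sum_v\ell^*_v$ touches $G$ from below. Their derivatives therefore agree, and (9) gives $G'(s)\le\sum_i\mu_i(1-q^{|A_i|})$.

Finally, $f(0,\ell)=\sum_v(1-e^{-\ell_v})$, so $G(0)=m\psi(q)$. Since $\mathbb E\,\nu=f(1,0)\le G(1)$, integrating over $s$ proves (8).

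For general weights, let $A_i^z=\{v:w_{iv}>z\}$, and let $\nu_z$ be the matching number for these sets. Any matching has at most $\nu_z$ edges of weight above $z$, so $\omega\le\int_0^1\nu_z\,dz$. Apply (8) for each $z$, and use
$$\int_0^1\big(1-q^{|A_i^z|}\big)\,dz=(1-q)\sum_{j\ge1}q^{j-1}\int_0^1\mathbf 1\{|A_i^z|\ge j\}\,dz=(1-q)\sum_{j\ge1}q^{j-1}w_{i(j)}.\qquad∎$$

**Proof of Lemma 2.** Let $Y_l$ consist of the first $l$ caches and the first $l$ contents. Since $W_{i_l}$ is a function of $(X,Z_{v_l})$,
$$H(X\mid Y_{l-1})\ge H(X,W_{i_l}\mid Y_{l-1},Z_{v_l})=H(W_{i_l}\mid Y_{l-1},Z_{v_l})+H(X\mid Y_l).$$
Sum over $l$. ∎

**Proof of Lemma 3.** A light content has $\lambda_i\le\tilde m/i\le J^2/k$. The light contents appear in $D'$ independently, Content $i$ with probability $a_i=\theta(1-e^{-\lambda_i/\theta})$. We have
$$\lambda_i-\frac{\lambda_i^2}{2\theta}\le a_i\le1-e^{-\lambda_i},$$
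where the second inequality follows from the concavity of $1-e^{-x}$. By the first, the expected number of distinct contents in $D'$ is at least $\sum_{i\in\mathcal L}\lambda_i-J^2m/(2\theta k)$.

Let $D''$ be a batch of $\mathrm{Poisson}(\tilde m)$ i.i.d. requests. Contents appear in it independently, with probabilities $1-e^{-\lambda_i}$. We can therefore couple $(T,D')$ with $D''$ so that every content of $D'$ appears in $D''$.

Couple $D''$ with the true batch by making both initial segments of one i.i.d. sequence. The expected number of requests of $D''$ outside the true batch is at most $\sqrt{\tilde m}\le\sqrt m$. Subtracting this proves the lemma. ∎

**Proof of Lemma 4.** Give the free parts $J$ copies, by setting
$$N'_j=\sum_i\big(x_{ij}+\gamma_i\mathbf 1\{j\le J\}\big).$$
This sequence is nonincreasing and sums to at most $(1+4/J)mk$. So $N=N'/(1+4/J)$ is a profile. The concavity of $F$, followed by its definition, gives
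$$F(N_j)\ge F(N_j')-\frac{4m}J\ge\sum_i\lambda_i\big(x_{ij}+\gamma_i\mathbf 1\{j\le J\}\big)-\frac{4m}J .$$
Multiply by $(1-q)q^{j-1}$, sum over $j$, and use (4). The result is
$$L_N(q)\le\Delta+\frac{4m}J+mq^J .$$
We also have $L_N(q)\le m(1-\psi(q))$. By (2),
$$\Phi\le\sup_qL_N(q)\le\Delta+\frac{4m}J+\frac{2m\ln^2J}J\le\Delta+\frac{6m\ln^2J}J.\qquad∎$$
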